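# The Price of Robustness for Invariant Total Bregman Divergences on Diffusion Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A divergence between diffusion tensors is often built by mapping each tensor to a function and comparing the functions. Vemuri, Liu, Amari and Nielsen obtained total Bregman divergences (TBD) in this way, seeking centers that resist outliers and respect the action of the special linear group. We determine how far these two aims can be combined for $3\times3$ positive definite tensors of determinant one. We allow any equivariant map into a Hilbert space and any invariant convex generator with a finite condition number $\kappa$, and we require the center to be a tensor of determinant one. Fix $0<\varepsilon<1/2$. The least $\kappa$ for which the *t-center* withstands a fraction $\varepsilon$ of outliers, at every population of Riemannian radius at most $R$, is $e^{(1+o(1))R}$ as $R\to\infty$. We prove both the lower bound and a matching construction. For quadratic generators we also find the best breakdown point at every population. One divergence attains it at all populations: the squared Hellinger distance between orientation distribution functions. For $2\times2$ tensors, or without invariance, $\kappa=1$ suffices for every $R$.

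**Index Terms**

Breakdown point; condition number; diffusion tensor; orientation distribution function; property (T); spherical function; total Bregman divergence

## I. INTRODUCTION

Interpolation, segmentation and atlas construction for diffusion tensor images all replace a population of symmetric positive definite (SPD) matrices by one representative. The representative is usually defined by minimizing an average divergence. It should follow the data under a change of coordinates, and a minority of corrupted tensors should not be able to carry it away.

Vemuri *et al.* [1] proposed the total Bregman divergence for this purpose. They divided a Bregman divergence by a factor that grows with the gradient of its generator, and they bounded the influence function of the resulting *t-center*. Nock *et al.* [2] extended the bound to conformal divergences and to outliers of non-infinitesimal weight. For tensors, [1] passes to Gaussian densities and obtains two $SL(n)$-invariant divergences, the total Kullback–Leibler divergence (tKL) and the total square loss (tSL).

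However, invariance makes the normalizing factor constant on tensors of equal determinant. The factor thus gives no protection against an outlier of ordinary volume and extreme shape. As Section III shows, one such outlier breaks the tKL center. The tSL center does better, because its loss is bounded. What is the best that can be done by choosing a different map from tensors to functions, and a different generator?

We answer this question for $3\times3$ tensors of determinant one, equivariant maps into a Hilbert space, and invariant generators of finite condition number $\kappa$. Divergences on function spaces are developed in [3], [4]. The condition number measures how far the generator is from a quadratic. Bounds of this type underlie approximation guarantees for Bregman clustering [5], and the influence bound of [1] also depends on the inverse Hessian.

Let $\kappa_\varepsilon(R)$ be the least condition number needed to withstand a fraction $\varepsilon$ of outliers at all populations of Riemannian radius at most $R$. Our main result, Theorem IV.1, is

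$$\lim_{R\to\infty}\frac{\log\kappa_\varepsilon(R)}{R}=1\qquad\text{for every }0<\varepsilon<\tfrac12 .$$

On the exponential scale, withstanding 1% of outliers therefore costs as much as withstanding 49%. For $\kappa=1$, Theorem III.3 identifies a divergence with the largest breakdown point at every population. It strictly improves on tSL whenever the population contains two different tensors.

The closest earlier work comes from two directions. Huber [6] expressed the breakdown point of a location estimator with bounded loss through the fit of that loss to the clean data. In Euclidean space, widening the loss then pushes the breakdown point toward $1/2$. On tensors, there is an obstruction to widening. It comes from Kazhdan's property (T) [7], of which Oh's decay estimates [8] are a quantitative form. Li [9] uses property (T) in studying Matérn kernels on SPD matrices. Azangulov *et al.* [10] observed a maximal correlation for square-integrable invariant kernels, and Da Costa *et al.* [11] give tests for their positive definiteness.

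Theorem III.3 is a short consequence of Huber's argument and the known unitary dual of $SL(3)$. Theorem IV.1 needs more, since the pointwise decay bound is vacuous on the ball of radius $R$ once $\kappa\ge e^{R/\sqrt2}$. We obtain the exact exponent from a conformal map of a slit strip, which is used in both halves of the proof. We also use the wave-equation method of [12], [13] and smooth convex interpolation in the manner of [14]. We know of no earlier determination of this exponent.

Section II defines the divergences and derives their spectral form. Section III treats the breakdown of the t-center and solves the quadratic case. Section IV proves the main theorem. Section V compares it with related settings, and Section VI concludes.

## II. INVARIANT TOTAL BREGMAN DIVERGENCES

Let $X$ be the set of $3\times3$ SPD matrices of determinant one. The group $SL(3)=SL(3,\mathbb R)$ acts transitively on $X$ by $Q\mapsto AQA'$, where $A'$ is the transpose. As in [1], the Riemannian distance is

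$$d_R(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F .$$

We write $r=d_R/\sqrt2$, $r(Q)=r(I,Q)$ and $\bar r=\min(1,r)$. The notation $Q\to\infty$ means that $Q$ leaves every compact subset of $X$.

### A. Definition and Examples

**Definition II.1:** Let $U$ be a strongly continuous orthogonal representation of $SL(3)$ on a real Hilbert space $H$. Let $\Phi:X\to H$ be a nonconstant map with $\Phi(AQA')=U(A)\Phi(Q)$. Let $f:H\to\mathbb R$ be Fréchet differentiable, with $f\circ U(A)=f$ for all $A$. Suppose that $d_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$ satisfies

$$\frac{\alpha}{2}\|x-y\|^2\le d_f(x,y)\le\frac{L}{2}\|x-y\|^2\qquad(x,y\in H)\tag{1}$$

for some $0<\alpha\le L<\infty$. We call

$$\delta(P,Q)=\frac{d_f(\Phi(P),\Phi(Q))}{\sqrt{1+\|\nabla f(\Phi(Q))\|^2}}\tag{2}$$

an *invariant TBD*. Its *condition number* $\kappa$ is the least possible ratio $L/\alpha$ in (1).

The denominator of (2) is constant on $X$, so our results apply equally to the ordinary Bregman divergence. Two examples have $f(x)=\|x\|^2$ and $\kappa=1$.

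*Total square loss.* Let $\Phi(Q)\in L^2(\mathbb R^3)$ be the density of $\mathcal N(0,Q)$. On $X$, this gives the tSL of [1] up to a constant factor. It is proportional to $1-\det((P+Q)/2)^{-1/2}$.

*Orientation divergence.* The orientation distribution function of $Q$ is $\psi_Q(u)=(u'Q^{-1}u)^{-3/2}$. It is the density of $x/\|x\|$, for $x\sim\mathcal N(0,Q)$, with respect to the uniform probability measure on the sphere. Let $\Phi(Q)=\sqrt{\psi_Q}$, a representation familiar in diffusion imaging [15]. The group acts by change of variables, with the square root of the Jacobian as multiplier. The divergence is proportional to the squared Hellinger distance $1-B$, where

$$B(P,Q)=\int_{S^2}\sqrt{\psi_P\psi_Q}\,du .\tag{3}$$

### B. Spherical Functions

Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb R^3$. For $Q\in X$ put

$$h_1=\tfrac12\log(u'Qu),\qquad h_3=-\tfrac12\log(v'Q^{-1}v),\qquad h_2=-h_1-h_3 .$$

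Let $\rho=(1,0,-1)$. For $\lambda\in\mathbb C^3$ with zero sum, the spherical function is

$$\varphi_\lambda(Q)=\mathbb E\exp\sum_j(\lambda_j-\rho_j)h_j .$$

We identify a rotation-invariant function such as $\varphi_\lambda$ with the invariant kernel $\varphi_\lambda(P,Q)=\varphi_\lambda(P^{-1/2}QP^{-1/2})$. Let $\Delta$ be the Laplace–Beltrami operator of the metric $r$. We use three published results.

**(F1)** The function $\varphi_\lambda$ is unchanged when the coordinates of $\lambda$ are permuted. It satisfies $\Delta\varphi_\lambda=(\sigma_\lambda^2-1)\varphi_\lambda$, where $\sigma_\lambda^2=\frac12\sum_j\lambda_j^2$ [16, Ch. IV].

**(F2)** Every continuous invariant positive definite kernel is an integral of positive definite spherical functions against a finite positive measure. This is Godement's theorem; see [11].

**(F3)** Apart from $\varphi_\rho=1$, the positive definite spherical functions are exactly those whose parameter lies, up to permutation, in

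$$\Sigma=\Big\{\lambda\in i\mathbb R^3:\sum_j\lambda_j=0\Big\}\cup\Big\{(\sigma+it,\,-2it,\,-\sigma+it):0\le\sigma\le\tfrac12,\ t\in\mathbb R\Big\}.$$

This is the spherical part of the classification in [17], [18].

In particular, $\sigma_\lambda^2\in(-\infty,1/4]$ for $\lambda\in\Sigma$.

Put $Z_Q=h_1-h_3$. Then $|Z_Q|$ is at most half the logarithm of the ratio of the extreme eigenvalues of $Q$. Hence

$$|Z_Q|\le r(Q),\qquad \varphi_{(1-s)\rho}(Q)=\mathbb E\,e^{-sZ_Q}\quad(s\in\mathbb C).\tag{4}$$

Since $-\rho$ is a permutation of $\rho$, we have $\mathbb E e^{-2Z_Q}=1$. Taylor's formula then gives

$$|\mathbb E Z_Q|\le C\,r(Q)^2\qquad\text{when }r(Q)\le1.\tag{5}$$

**Lemma II.2:** We have $B=\varphi_{\rho/2}$, and $|\varphi_\lambda|\le B$ for all $\lambda\in\Sigma$. Moreover, $B(I,Q)\to0$ as $Q\to\infty$, and $1-B\ge c_0\bar r^2$ for an absolute constant $c_0>0$.

*Proof:* By (3), $B(I,Q)=\mathbb E e^{3h_3/2}=\varphi_{(1/2,-1/2,0)}(Q)$. This equals $\varphi_{\rho/2}(Q)$ by (F1).

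For $\lambda\in\Sigma$ we have $|\varphi_\lambda|\le\varphi_{\operatorname{Re}\lambda}=\varphi_{\sigma\rho}$ with $0\le\sigma\le1/2$. The function $\sigma\mapsto\varphi_{\sigma\rho}(Q)$ is convex by (4) and even by (F1). It is therefore nondecreasing for $\sigma\ge0$, which gives $|\varphi_\lambda|\le B$.

As $Q\to\infty$, the largest eigenvalue of $Q^{-1}$ diverges, so $\sqrt{\psi_Q}\to0$ in measure. These functions have $L^2$ norm one, so their integrals $B(I,Q)$ tend to zero.

Finally, $1-B(I,Q)=\frac12\|\sqrt{\psi_Q}-1\|^2$ is positive for $Q\ne I$. Near $I$ we have $\sqrt{\psi_Q(u)}=1+\frac34u'(\log Q)u+O(r^2)$, so $1-B$ is at least a constant times $r^2$. Continuity and the limit at infinity complete the proof. ∎

### C. Spectral Form of the Divergence

**Lemma II.3:** Every invariant TBD has the form $\delta=c(1-k)$, with $c>0$ and

$$k=\int_\Sigma\varphi_\lambda\,dm(\lambda),\qquad\|m\|\le2\sqrt\kappa .\tag{6}$$

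Here $m$ is a complex measure and $\|m\|$ is its total variation. If $\kappa=1$, then $m$ can be taken to be a probability measure. The map $Q\mapsto k(\cdot,Q)$ is bounded and continuous in the uniform norm.

*Proof:* Let $H_0$ be the space of invariant vectors. The projection $x_0$ of $\Phi(Q)$ onto $H_0$ does not depend on $Q$, and $\nabla f(x_0)\in H_0$. Put

$$a(Q)=\Phi(Q)-x_0,\qquad g(Q)=\nabla f(\Phi(Q))-\nabla f(x_0),$$

and let $b(Q)$ be the projection of $g(Q)$ onto $H_0^\perp$. These maps are equivariant, so they are continuous and have constant norms. Also $a\neq0$. Since $f\circ\Phi$ is constant,

$$d_f(\Phi(P),\Phi(Q))=c_1-\langle b(Q),a(P)\rangle,\qquad c_1=\langle g(Q),a(Q)\rangle .$$

Condition (1) implies that $\nabla f$ is $\alpha$-strongly monotone and $1/L$-cocoercive [19]. Thus $c_1\ge\alpha\|a\|^2$ and $c_1\ge\|g\|^2/L$, and so $\|a\|\|b\|\le\sqrt\kappa\,c_1$. Set $k(P,Q)=\langle b(Q),a(P)\rangle/c_1$. The continuity claim follows.

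Rescale $a$ and $b$ by reciprocal factors so that their norms agree. In the complexification of $H_0^\perp$, put $\xi_j=b+i^ja$. Polarization gives

$$\langle b(Q),a(P)\rangle=\frac14\sum_{j=0}^3i^j\langle\xi_j(Q),\xi_j(P)\rangle .$$

By (F2), the $j$th kernel on the right has a representing measure of mass $\|\xi_j\|^2$. This measure has no atom at the constant function, since otherwise $H_0^\perp$ would contain a nonzero invariant vector [7, App. C]. By (F3) it can be taken on $\Sigma$. Since $\frac14\sum_j\|\xi_j\|^2=2\|a\|\|b\|$, we obtain (6).

If $\kappa=1$, then $f$ is $\frac\alpha2\|x\|^2$ plus an affine function. Hence $k(P,Q)=\langle a(Q),a(P)\rangle/\|a\|^2$, which is itself positive definite. ∎

It follows that $k\le1$, $k(Q,Q)=1$ and $|k|\le2\sqrt\kappa\,B$. By (4) we have $B\ge e^{-r/2}$. The last bound on $k$ is therefore vacuous for $d_R\le R$ when $\kappa\ge e^{R/\sqrt2}$, as stated in the introduction.

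## III. BREAKDOWN OF THE t-CENTER

### A. Definition

A *population* is a finitely supported probability measure on $X$. Weights are allowed, as in interpolation. A population has *radius at most $R$* if its support lies in a closed $d_R$-ball of radius $R$. We write $[Y]$ for the unit mass at $Y$.

**Definition III.1:** A *t-center* of a population $\mu$ is a minimizer of $\int\delta(P,Q)\,d\mu(Q)$ over $P\in X$. The divergence *tolerates $\varepsilon$ at $\mu$* if, as $\nu$ ranges over all populations, the t-centers of $(1-\varepsilon)\mu+\varepsilon\nu$ exist and lie in one compact set. The *breakdown point* $\varepsilon^*(\delta,\mu)$ is the supremum of the tolerated values, or zero if there are none.

For example, consider tKL. Its generator, the negative entropy, does not satisfy (1). Its t-center is a harmonic mean with weights that depend only on determinants [1, eq. (22)]. Let $Y_t=\operatorname{diag}(t,1,1/t)$. For the population $(1-\varepsilon)[I]+\varepsilon[Y_t]$, that formula gives

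$$\operatorname{diag}\big(1-\varepsilon+\varepsilon/t,\ 1,\ 1-\varepsilon+\varepsilon t\big)^{-1}.$$

The ratio of the extreme eigenvalues diverges as $t\to\infty$. So the breakdown point is zero, whether or not the center is normalized to determinant one.

For $\delta=c(1-k)$, the t-centers of $\mu$ are the maximizers of

$$J_\mu(P)=\int k(P,Q)\,d\mu(Q).$$

The next lemma adapts Huber's argument [6].

**Lemma III.2:** Let $k$ be continuous, with $k\le1$ and $k(Q,Q)=1$. Suppose that $k\to0$ when either argument tends to infinity, locally uniformly in the other.

(a) Let $\nu$ be a finitely supported positive measure of mass $1-\varepsilon$ with $\sup J_\nu<\varepsilon$. Then $\nu+\varepsilon[Y]$ has t-centers for all sufficiently distant $Y$, and all of them tend to infinity with $Y$.

(b) Suppose that $k\ge-\eta$ with $\eta\ge0$, and that $(1-\varepsilon)J_\mu(P_0)>\varepsilon(1+\eta)$ for some $P_0$. Then $\varepsilon$ is tolerated at $\mu$.

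*Proof:* (a) The objective $J_\nu(P)+\varepsilon k(P,Y)$ vanishes at infinity, and its value at $P=Y$ tends to $\varepsilon$. So its maximum is attained for distant $Y$. On a fixed compact set the objective is at most $\sup J_\nu+o(1)$, which is eventually below its value at $Y$.

(b) Let $J$ be the objective of $(1-\varepsilon)\mu+\varepsilon\nu$. Then

$$J(P_0)-J(P)\ge(1-\varepsilon)J_\mu(P_0)-\varepsilon(1+\eta)-(1-\varepsilon)J_\mu(P).$$

The right side is positive outside a compact set that does not depend on $\nu$. ∎

By Lemmas II.2 and II.3, this lemma applies to every invariant TBD.

### B. The Most Robust Quadratic TBD

For a population $\mu$, put $\mathcal A(\mu)=\max_P\int B(P,Q)\,d\mu(Q)$.

**Theorem III.3:** Every invariant TBD with $\kappa=1$ satisfies

$$\varepsilon^*(\delta,\mu)\le\frac{\mathcal A(\mu)}{1+\mathcal A(\mu)}\tag{7}$$

at every population $\mu$. The orientation divergence attains equality at every $\mu$. If $\mu$ is not a point mass, then the right side is less than $1/2$ and the inequality is strict for tSL.

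*Proof:* Lemmas II.2 and II.3 give $k\le B$. If $\varepsilon$ exceeds the right side of (7), then Lemma III.2(a) applies to $\nu=(1-\varepsilon)\mu$. This proves (7). For $k=B$, Lemma III.2(b) with $\eta=0$ gives equality. Since $B(P,Q)<1$ for $P\ne Q$, we have $\mathcal A(\mu)<1$ unless $\mu$ is a point mass.

For tSL, $k(P,Q)=\det((P+Q)/2)^{-1/2}=\int\sqrt{pq}$, where $p$ and $q$ are the Gaussian densities. Cauchy–Schwarz on each ray from the origin bounds this integral by $B(P,Q)$. Equality requires $u'P^{-1}u=u'Q^{-1}u$ for almost all $u$, that is, $P=Q$. So the maximum of $J_\mu$ is below $\mathcal A(\mu)$ unless $\mu$ is a point mass. Lemma III.2(a) gives the strict inequality. ∎

### C. Nonuniqueness

The uniqueness theorem of [1] concerns minimization over a convex domain. It does not survive the restriction to $\Phi(X)$.

**Proposition III.4:** For every invariant TBD, the population $\frac12[I]+\frac12[Y_t]$ has at least two t-centers when $t$ is large.

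*Proof:* Choose a rotation $O$ with $OY_tO'=Y_t^{-1}$. Then $Y_t^{1/2}O\in SL(3)$ exchanges $I$ and $Y_t$. The objective at $I$ tends to $1/2$, so a t-center exists for large $t$. A unique t-center would be fixed by the exchange, and hence equidistant from $I$ and $Y_t$. Its objective would then tend to zero, a contradiction. ∎

## IV. THE CONDITION NUMBER OF A ROBUST GENERATOR

Let $\kappa_\varepsilon(R)$ be the infimum of the condition numbers of the invariant TBDs that tolerate $\varepsilon$ at every population of radius at most $R$. The space $H$, the representation, the map $\Phi$ and the generator may all depend on $R$ and $\varepsilon$.

**Theorem IV.1:** For every fixed $0<\varepsilon<1/2$,

$$\log\kappa_\varepsilon(R)=R+o(R)\qquad(R\to\infty).$$

We first introduce the conformal map, and then prove the two inequalities.

### A. A Conformal Map

Let $S$ be the strip $|\operatorname{Re}s|<1$ with the real points $|s|\ge1/2$ removed. The right half of its boundary is

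$$\mathcal C=[\tfrac12,1]\cup(1+i\mathbb R).$$

For $s\in\mathcal C$ we have $(1-s)\rho\in\Sigma$, while $s=0$ corresponds to the constant spherical function. Define

$$W(s)=\frac2\pi\arcsin\Big(\sqrt2\,\sin\frac{\pi s}{2}\Big).$$

**Lemma IV.2:** The function $W$ maps $S$ conformally onto the strip $|\operatorname{Re}\zeta|<1$. It commutes with conjugation, and $\operatorname{Re}W(s)$ has the sign of $\operatorname{Re}s$. It has continuous boundary values, with the two sides of each slit taken separately. Furthermore:

(a) $|W(iy)-i\sqrt2\,y|\le C|y|^3$ for real $y$.

(b) If $|\operatorname{Re}s|\le\beta<1/2$, then $|\operatorname{Re}W(s)|\le\ell_\beta|\operatorname{Re}s|$, where $\ell_\beta=\sqrt{1+1/\cos\pi\beta}$.

(c) For $0<\theta<1$, the set where $|\operatorname{Re}W|\le1-\theta$ has positive distance from $\partial S$.

*Proof:* The map $\sin(\pi s/2)$ takes the full strip conformally onto $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$, and it takes $S$ onto $\Omega/\sqrt2$. This gives the mapping properties. The function $W$ is odd, and differentiation gives

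$$W'(s)^2=1+\frac1{\cos\pi s},\qquad W'(0)=\sqrt2 .$$

Part (a) follows from the Taylor expansion at zero and the bound $|W'(iy)|\le\sqrt2$. For (b), use $|\cos\pi s|\ge\cos\pi\beta$ and integrate horizontally from the imaginary axis, where $\operatorname{Re}W=0$.

For (c), note that $|\operatorname{Re}W|\to1$ at each finite boundary point. As $|\operatorname{Im}s|\to\infty$ we have $W'\to1$ uniformly, so $\operatorname{Re}W(s)-\operatorname{Re}s\to0$ uniformly. Thus $|\operatorname{Re}W|\to1$ along every sequence whose distance from $\partial S$ tends to zero. ∎

### B. Lower Bound

Fix $0<\beta\le1/4$ and put $\theta=\beta^2$. In this subsection, constants $C$ may depend on $\beta$ and $\varepsilon$, but not on $R$ or the divergence. Let $\delta$ tolerate $\varepsilon$ at all populations of radius at most $R$, where $R$ is large. Take $k$ and $m$ from Lemma II.3, and put $M=2\sqrt\kappa$. Define $T$ by

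$$(2+\beta)T+1=R/\sqrt2 .$$

*Step 1: the data and the outliers.* We use the following standard properties of $(X,r)$ [12], [16], [20]:

- $-\Delta\ge1$ on $L^2(X)$.
- The heat semigroup preserves probability densities.
- Waves propagate with speed at most one.
- A ball of radius $t$ has volume at most $C(1+t)^2e^{2t}$.

For the last property, write the eigenvalues of $Q$ as $e^{2y_1}\ge e^{2y_2}\ge e^{2y_3}$. The volume density in polar coordinates is proportional to $\prod_{i<j}\sinh(y_i-y_j)$, which is at most $e^{2(y_1-y_3)}\le e^{2r(Q)}$.

Fix a smooth probability density $\chi$ supported in $r(Q)\le1$, and put

$$\chi_t=\cos\big(t\sqrt{-\Delta-1}\big)\chi .$$

This smooth function solves $\partial_t^2\chi_t=(\Delta+1)\chi_t$. It is supported in $r(Q)\le|t|+1$, and $\|\chi_t\|_2\le\|\chi\|_2$. By Cauchy–Schwarz,

$$\|\chi_t\|_1\le C(1+|t|)e^{|t|}.\tag{8}$$

Define two probability densities,

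$$p_T=e^{T\Delta}\chi=\frac{e^{-T}}{\sqrt{4\pi T}}\int_{\mathbb R}e^{-t^2/4T}\chi_t\,dt,\qquad q=\frac1{C_\theta}\int_0^\infty e^{-(1+\theta/2)t}|\chi_t|\,dt .\tag{9}$$

The normalizing constant $C_\theta$ is finite by (8). The density $p_T$ models the clean data, and $q$ models a diffuse cloud of outliers.

Let $\mathcal B$ be the closed $d_R$-ball of radius $R$ about $I$. By (8), (9) and the support of $\chi_t$, the mass of $p_T$ outside $\mathcal B$ is at most

$$CT^{-1/2}\int_{(2+\beta)T}^\infty(1+t)\,e^{-(t-2T)^2/4T}\,dt .$$

This tends to zero, so we may assume that it is at most $\varepsilon/2$.

*Step 2: a consequence of robustness.* Let $\omega$ have density $(1-\varepsilon/2)p_T+(\varepsilon/8)q$. Its total mass is $1-3\varepsilon/8$, and $\omega(\mathcal B)\ge1-\varepsilon$. We claim that $J_\omega(P)>\varepsilon/4$ for some $P$.

Suppose not. Since $Q\mapsto k(\cdot,Q)$ is bounded and continuous in the uniform norm, we can discretize $\omega$ separately on $\mathcal B$ and on its complement. This gives a finitely supported positive measure $\nu$ with the same two masses and with $\sup J_\nu<3\varepsilon/8$. Let $\mu$ be $\nu$ conditioned on $\mathcal B$.

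The population $\mu$ has radius at most $R$, and $\nu\ge(1-\varepsilon)\mu$. So for each $Y$ there is a population $\nu_Y$ with

$$\nu+\tfrac{3\varepsilon}{8}[Y]=(1-\varepsilon)\mu+\varepsilon\nu_Y .$$

By Lemma III.2(a), the t-centers of these populations tend to infinity with $Y$. This contradicts tolerance and proves the claim.

Fix such a $P$ and write $k_P=k(P,\cdot)$. Since $k_P\le1$, the claim implies $\int k_Pp_T\ge\varepsilon/8$ and $\int k_Pq\ge-8/\varepsilon$. Using $|k_P|\le2-k_P$, we obtain

$$\int k_P\,p_T\ge\frac\varepsilon8,\qquad\int|k_P|\,q\le2+\frac8\varepsilon .\tag{10}$$

The second bound is the reason for introducing $q$. It controls the negative values of $k_P$ independently of $M$.

*Step 3: two bounds on a Laplace transform.* Put $w(t)=\int k_P\chi_t$. By (F1) and integration by parts, the function $t\mapsto\int\varphi_\lambda(P,\cdot)\chi_t$ solves $y''=\sigma_\lambda^2y$ with $y'(0)=0$. Therefore

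$$w(t)=\int_\Sigma\cosh(t\sigma_\lambda)\,d\tilde m(\lambda),\qquad d\tilde m=\Big(\int\varphi_\lambda(P,\cdot)\chi\Big)dm .$$

Here $\|\tilde m\|\le M$, and $\pm\sigma_\lambda$ lie in $E=[-\frac12,\frac12]\cup i\mathbb R$. For $\operatorname{Re}z>1/2$, define

$$\Gamma(z)=\int_0^\infty e^{-zt}w(t)\,dt=\int_\Sigma\frac{z}{z^2-\sigma_\lambda^2}\,d\tilde m(\lambda).$$

The last expression is holomorphic off $E$. Partial fractions give

$$|\Gamma(z)|\le M/\operatorname{dist}(z,E).\tag{11}$$

On the other hand, (9) and (10) give

$$|\Gamma(z)|\le C_\theta\int|k_P|\,q\le C\qquad\text{for }\operatorname{Re}z\ge1+\theta/2 .\tag{12}$$

*Step 4: interpolation between the bounds.* Consider $\Gamma(1-W^{-1}(\zeta))$ on the strip $-\theta\le\operatorname{Re}\zeta\le1-\theta$. The set $1-E$ is disjoint from $S$. So this function is holomorphic, and it is bounded by $CM$, by (11) and Lemma IV.2(c).

Since $\ell_{1/4}<2$, Lemma IV.2(b) shows that $\operatorname{Re}W^{-1}(\zeta)\le-\theta/2$ on the left edge. By (12), the function is bounded by $C$ there. Hadamard's three-lines theorem now bounds it by $CM^{\operatorname{Re}\zeta+\theta}$ throughout the strip. When $\operatorname{Re}s=\beta$, we have $0<\operatorname{Re}W(s)\le\beta\ell_\beta<1/2$. Hence

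$$|\Gamma(z)|\le CM^{\beta(\ell_\beta+\beta)}\qquad\text{for }\operatorname{Re}z=1-\beta .\tag{13}$$

By (9) and Fubini's theorem,

$$\int k_P\,p_T=\int_\Sigma e^{T(\sigma_\lambda^2-1)}\,d\tilde m=\frac1{\pi i}\int_{\operatorname{Re}z=1-\beta}e^{T(z^2-1)}\,\Gamma(z)\,dz .\tag{14}$$

For the last equality, apply the residue theorem to $e^{Tz^2}z/(z^2-\sigma_\lambda^2)$ on the strip $|\operatorname{Re}z|\le1-\beta$. The function is odd, so the two edges contribute equally. Its residues sum to $e^{T\sigma_\lambda^2}$.

Combining (10), (13) and (14) gives

$$\varepsilon/8\le C\,e^{-T\beta(2-\beta)}M^{\beta(\ell_\beta+\beta)} .$$

Thus $\log M\ge(2-\beta)T/(\ell_\beta+\beta)-C$. Since $\kappa=M^2/4$,

$$\liminf_{R\to\infty}\frac{\log\kappa_\varepsilon(R)}R\ge\frac{\sqrt2\,(2-\beta)}{(2+\beta)(\ell_\beta+\beta)} .$$

As $\beta\to0$, we have $\ell_\beta\to\sqrt2$, and the right side tends to $1$. This proves the lower bound.

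### C. Matching Construction

Put

$$\Lambda=\frac{R+\sqrt R}{2},\qquad\tau=\Lambda^{3/4},\qquad M=e^{\Lambda+\tau}.$$

In this subsection, constants depend only on $\varepsilon$. All $o(1)$ terms are uniform and refer to $R\to\infty$.

*Step 1: a wide kernel.* For real $t$, define

$$F(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=1/4}e^{\Lambda W(s)+\tau s^2-st}\,\frac{ds}{s}.\tag{15}$$

This function is real. Let $F_0$ be the same integral with $W(s)$ replaced by $\sqrt2\,s$. By Laplace inversion, $F_0(t)$ is the probability that a normal variable of mean $\sqrt2\Lambda$ and variance $2\tau$ exceeds $t$.

The integrand for $F-F_0$ has no pole at zero, so we may move its contour to the imaginary axis. There $W$ is purely imaginary, and Lemma IV.2(a) gives

$$\sup_t|(F-F_0)^{(j)}(t)|\le C\Lambda\int_{\mathbb R}|y|^{2+j}e^{-\tau y^2}dy=O(\Lambda^{-1/8})\qquad(j=0,1,2).$$

Consequently $-o(1)\le F\le1+o(1)$, and both $F'$ and $F''$ are $o(1)$. Also, $\sqrt2\Lambda-R/\sqrt2=\sqrt{R/2}$ grows faster than $\sqrt\tau$. So $F(t)=1+o(1)$ for $t\le R/\sqrt2$.

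Define $k_0(Q)=\mathbb E F(Z_Q)$, regarded as an invariant kernel. By (4),

$$-o(1)\le k_0\le1+o(1),\qquad k_0(P,Q)=1+o(1)\ \text{ if }d_R(P,Q)\le R.\tag{16}$$

For $r(Q)\le1$, Taylor's formula with (4) and (5) gives $|k_0(Q)-k_0(I)|\le o(1)\,r(Q)^2$. Together with (16), this yields

$$k_0(I)-k_0(P,Q)\ge-o(1)\,\bar r(P,Q)^2\qquad\text{for all }P,Q.\tag{17}$$

*Step 2: the map into Hilbert space.* On $S$ we have $|e^{\Lambda W(s)+\tau s^2}|\le Me^{-\tau(\operatorname{Im}s)^2}$. Move the contour in (15) to $\mathcal C$, traversing the slit on both sides. This gives a complex measure $m$ on $\mathcal C$ such that

$$F(t)=\int_{\mathcal C}e^{-st}\,dm(s)\quad(t\in\mathbb R),\qquad\int_{\mathcal C}(1+|s|^2)\,d|m|\le CM .$$

By (4), $k_0=\int_{\mathcal C}\varphi_{(1-s)\rho}\,dm(s)$. These spherical functions are positive definite by (F3). They are also real, because $1-s$ is real or purely imaginary and $\varphi_{z\rho}=\varphi_{-z\rho}$.

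We may therefore replace $m$ by its real part and split it into positive and negative parts. This gives $k_0=k_+-k_-$, where $k_\pm$ are real, continuous, invariant and positive definite. The Gelfand–Naimark–Segal construction [7, App. C] provides real Hilbert spaces with strongly continuous orthogonal representations, and equivariant maps $e_\pm$ such that $\langle e_\pm(P),e_\pm(Q)\rangle=k_\pm(P,Q)$.

For $s\in\mathcal C$ we have $0\le1-\varphi_{(1-s)\rho}\le C|s|^2\bar r^2$. For $r\le1$, this follows from Taylor's formula, (4) and (5), since $|s|\ge1/2$ and $|\operatorname{Re}s|\le1$. For $r\ge1$, it follows from $|\varphi_{(1-s)\rho}|\le1$. Integrating gives

$$\|e_\pm(P)-e_\pm(Q)\|^2\le CM\,\bar r(P,Q)^2.\tag{18}$$

Put $\eta=1-2\varepsilon$. In the direct sum of the two spaces and $L^2(S^2)$, define

$$\Phi(Q)=\big(e_+(Q),\,e_-(Q),\,\sqrt{\eta\psi_Q}\big),\qquad b(Q)=\big(e_+(Q),\,-e_-(Q),\,\sqrt{\eta\psi_Q}\big).$$

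The kernel $\langle b(Q),\Phi(P)\rangle=k_0(P,Q)+\eta B(P,Q)$ is symmetric. By (17) and Lemma II.2, for large $R$,

$$D(P,Q):=\langle b(Q),\Phi(Q)-\Phi(P)\rangle\ge\tfrac12\eta c_0\,\bar r(P,Q)^2 .$$

Combining this with (18), we find $N$ with $1\le N\le CM$ such that

$$\|b(P)-b(Q)\|^2=\|\Phi(P)-\Phi(Q)\|^2\le N\,D(P,Q).\tag{19}$$

*Step 3: the generator.* We construct an invariant $f$ with $\nabla f(\Phi(Q))=b(Q)$. Put

$$\gamma(Q)=b(Q)-\frac{\Phi(Q)}N,\qquad f_0(y)=\sup_{Q\in X}\langle\gamma(Q),y\rangle .$$

Since $\|\gamma(Q)\|$ is constant, $f_0$ is convex, Lipschitz and invariant. Define

$$f(x)=\frac{\|x\|^2}{2N}+\min_y\big\{f_0(y)+2N\|x-y\|^2\big\}.$$

The second term is a Moreau envelope. It is convex and Fréchet differentiable, with a $4N$-Lipschitz gradient. That gradient equals $4N(x-y)$ whenever $4N(x-y)\in\partial f_0(y)$ [19, Ch. 12]. Thus $f$ is invariant and satisfies (1) with $\alpha=1/N$ and $L=4N+1/N$.

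Let $y_Q=\Phi(Q)-\gamma(Q)/(4N)$. The maps $\Phi$ and $\gamma$ have constant norms, and $D$ is symmetric. Hence, for every $P$,

$$\langle\gamma(Q)-\gamma(P),y_Q\rangle=D(P,Q)-\frac{\|\Phi(P)-\Phi(Q)\|^2}{2N}-\frac{\|\gamma(P)-\gamma(Q)\|^2}{8N}.$$

We have $\|\gamma(P)-\gamma(Q)\|\le2\|\Phi(P)-\Phi(Q)\|$, so the right side is nonnegative by (19). The supremum defining $f_0(y_Q)$ is therefore attained at $Q$, and

$$4N(\Phi(Q)-y_Q)=\gamma(Q)\in\partial f_0(y_Q).$$

It follows that $\nabla f(\Phi(Q))=\Phi(Q)/N+\gamma(Q)=b(Q)$. Since $f\circ\Phi$ is constant, $d_f(\Phi(P),\Phi(Q))=D(P,Q)$.

*Step 4: robustness.* The resulting invariant TBD is a positive multiple of $1-k$, where

$$k=\frac{k_0+\eta B}{k_0(I)+\eta}.$$

This kernel vanishes at infinity because $|k_0|\le CMB$. By (16), $k\ge-o(1)$ everywhere. If $\mu$ is supported within distance $R$ of $P_0$, then

$$(1-\varepsilon)J_\mu(P_0)\ge\frac{1-\varepsilon}{1+\eta}-o(1)=\frac12-o(1).$$

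Since $\varepsilon<1/2$, Lemma III.2(b) shows that $\varepsilon$ is tolerated at every such $\mu$ once $R$ is large. Finally,

$$\kappa\le4N^2+1\le Ce^{2\Lambda+2\tau}=e^{R+O(R^{3/4})}.$$

This proves the upper bound and completes the proof of Theorem IV.1. ∎

## V. COMPARISON WITH RELATED SETTINGS

The exponential cost in Theorem IV.1 depends on both the invariance and the dimension. The first two comparisons use Lemma III.2(b), whose proof requires neither.

### A. Dropping Invariance

The log-Euclidean Gaussian kernel $k(P,Q)=\exp(-\|\log P-\log Q\|_F^2/h^2)$ is positive definite [21]. So $1-k$ arises from a map into a Hilbert space and a quadratic generator. The kernel is positive and vanishes at infinity.

Since $\|\log P-\log Q\|_F\le d_R(P,Q)$ [22, Ch. 6], we have $k\ge e^{-R^2/h^2}$ for $d_R\le R$. For any $\varepsilon<1/2$ and any $R$, a large bandwidth $h$ therefore tolerates $\varepsilon$ at all populations of radius at most $R$, with $\kappa=1$. This divergence is not $SL(3)$-invariant.

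### B. Planar Tensors

For $2\times2$ tensors of determinant one, put $k(Q)=\mathbb E(u'Qu)^{-s}$, where $u$ is uniform on the circle and $0<s<1/2$. These are the spherical functions of the complementary series [23]. They define invariant positive definite kernels that are positive and vanish at infinity.

Also $k\ge e^{-sR}$ for $d_R\le R$. A small $s$ therefore tolerates any given $\varepsilon<1/2$ at all populations of radius at most $R$, with $\kappa=1$ and full $SL(2)$ invariance.

### C. The Riemannian Median

The Riemannian median is equivariant and has breakdown point $1/2$ [24]. Its loss $d_R$ is unbounded, so by Lemma II.3 it is not an invariant TBD in the sense of Definition II.1. Our lower bound does not constrain it. Nor does it constrain generators that have no finite condition number.

## VI. CONCLUSION

For invariant TBDs on $3\times3$ tensors of determinant one, withstanding a fixed fraction of outliers below one half at all populations of radius $R$ requires a condition number $e^{R+o(R)}$, and this order is attained. Among quadratic generators, the Hellinger divergence between orientation distribution functions has the best breakdown point at every population, and it improves on the total square loss of [1].

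These t-centers depend on the data through one average in a Hilbert space, but they still require a maximization over the five-dimensional set $X$. The main theorem is asymptotic in $R$, and we have not evaluated the divergences on imaging data. We also have not determined the exponent for $n\times n$ tensors with $n\ge4$, or the exponent when only the divergence, and not the map $\Phi$, is required to respect the group.
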